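# Exact Linear Models of Finite-buffer Random Linear Network Coding Have Worst-case Dimension $\Theta(nm)^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torabkhani, Vellambi, Beirami and Fekri modeled unicast random linear network coding (RLNC) in acyclic networks with finite buffers and independent memoryless erasures, in the large-field limit. For $n$ relays of buffer size $m$, they bounded the size of their Markov chain by $(m+1)^{2^n-1}$ and left its reduction open. We determine how far the reduction can go among *linear models*, that is, matrix recursions whose entries are affine in each erasure probability and may be negative. Every network with buffer sizes $m_1,\dots,m_n$ has an exact linear model of dimension less than $3\,n!\prod_v m_v$. Conversely, for all $n\ge2$ and all buffer sizes, we construct a network that requires dimension at least $n!\prod_v m_v/(n^32^n)$. The lower bound holds even if the model gives only the long-run throughput, and only on a small open set of erasure probabilities.

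## I. Introduction

Random linear coding lets a relay with finite memory work without feedback: it mixes each arriving packet into its stored packets and sends random combinations of them [2]. For a line of $n$ relays with buffers $m_v$, the large-field throughput follows from a Markov chain with $\prod_v(m_v+1)$ states [3]. In other topologies, the contents of different buffers are dependent, and one queue length per relay no longer describes the system.

Torabkhani *et al.* [1] handled this dependence by assigning an occupancy to every set of relays. Their chain is exact, but their bound on its size is doubly exponential in $n$. Their simulations visited far fewer states, and they proposed reducing the state space as a step towards analytical results.

Two other results bear on the problem. Haeupler, Kim and Médard [4] showed that finite-memory RLNC attains the min-cut of the time-expanded network. This describes each channel realization but does not evaluate the average. Nelson's bound on the number of representable matroids [5] limits the number of states to $2^{O((nm)^3)}$, which is no longer polynomial in $m$.

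In this paper, we show that the full occupancy distribution is not needed. The joint distributions of occupancies along *nested* sets of relays obey a closed linear recursion of dimension

$$N=\sum_{S\subseteq[n]}|S|!\prod_{v\in S}m_v\;<\;3\,n!\prod_v m_v. \tag{1}$$

The exponent of $m$ therefore falls from $2^n-1$ to $n$, as in a line network. We then construct a network whose throughput, as a rational function of the erasure probabilities, has a denominator of degree at least

$$\big((\lfloor n/2\rfloor-1)!\big)^2\prod_v m_v \tag{2}$$

in a single variable. No linear model of that network has smaller dimension. The bounds (1) and (2) differ by a factor of at most $3n^32^n$, whatever the buffer sizes. We know of no earlier bound of either order for these networks.

The upper bound builds on Derksen and Fink's theory of polymatroid valuations [6], in which ranks along chains of sets are the basic coordinates. Our contribution there is that RLNC acts linearly on those coordinates. The lower bound uses a light-traffic expansion, in the spirit of [8], [9], and a property of the matching polynomial found by Beniamini and Nisan [7]. We prove the forms of these facts that we need.

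Section II states the problem. Section III constructs the model, and Section IV proves the lower bound. Section V compares sizes on an example from [1], and Section VI concludes. Two longer proofs are in the appendices.

## II. Problem Setup and Challenges

A network $G$ is a simple acyclic digraph with source $s$, destination $d$, relays $[n]$ and link set $E$. Relay $v$ stores $m_v\ge1$ packets, and buffers are initially empty. As in [1], each link is used once per epoch, in a fixed order that is part of the network's description. Link $e$ erases its packet with probability $\varepsilon_e$, independently of all other link uses.

For $U\subseteq[n]$, let $f(U)$ be the dimension of the span of the packets held by $U\cup\{d\}$. Thus $f(\emptyset)$ counts delivered packets. The occupancy vector of [1] is $b_S=f([n])-f([n]\setminus S)$. It carries the same information as $r=f-f(\emptyset)$.

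For a link $e=(i,j)$, put $\chi_e(U)=1$ if $i\notin U$ and $j\in U\cup\{d\}$, and $\chi_e(U)=0$ otherwise. In these coordinates, the large-field update rules [1, Lemmas 2–4] read as follows. A success on $e$ leaves $f(U)$ unchanged if $\chi_e(U)=0$, and otherwise gives

$$f^+(U)=\min\{f(U)+1,\ f(U\cup\{i\}),\ f(U\setminus\{j\})+m_j\}. \tag{3}$$

The second term is omitted if $i=s$, and the third if $j=d$. All our results concern this large-field model. The throughput $\mathcal C(\varepsilon)$ is the long-run average of the expected number of deliveries per epoch.

Let $\mathcal P$ be the finite set of integer submodular functions $r$ with $r(\emptyset)=0$ and $0\le r(U\cup\{v\})-r(U)\le m_v$. The *time-expanded graph* has a copy of the relays for each successful transmission, and that transmission is an arc of capacity one. Consecutive copies of relay $v$ are joined by a storage arc of capacity $m_v$. The next lemma is a version of the min-cut description in [4].

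**Lemma 1.** *The state $r$ always lies in $\mathcal P$. For every $f$ with $f-f(\emptyset)\in\mathcal P$, the update on $e$ is*

$$f^+(U)=\min_{W\subseteq[n]}\{f(W)+\kappa_e(W,U)\},\qquad \kappa_e(W,U)=\chi_e(W)+\sum_{v\in U\setminus W}m_v, \tag{4}$$

*and $f^+-f^+(\emptyset)\in\mathcal P$. The number of delivered packets equals the maximum $s$–$d$ flow in the time-expanded graph.*

*Proof.* We have $f(W)+\sum_{v\in U\setminus W}m_v\ge f(U\cup W)\ge f(U)$. Hence $W=U$ is optimal if $\chi_e(U)=0$.

Suppose that $\chi_e(U)=1$. Every $W$ satisfies $\chi_e(W)=1$, or contains $i$, or omits the relay $j$. Its value is then at least the first, second or third term of (3), respectively. The sets $U$, $U\cup\{i\}$ and $U\setminus\{j\}$ attain those terms. This proves (4).

The kernel $\kappa_e$ is a cut function, so it is jointly submodular in $(W,U)$. Minimizing over $W$ preserves submodularity and the bounds on increments in $U$. Finally, iterating (4) from $f=0$ expresses $f(\emptyset)$ as the minimum cut capacity, where the successive sets $W$ form the side of $d$. ∎

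Since $r$ is a finite Markov chain, $\mathcal C$ exists. Changing one link outcome changes the maximum flow by at most one. A coupling therefore gives $|\mathcal C(\varepsilon)-\mathcal C(\varepsilon')|\le\|\varepsilon-\varepsilon'\|_1$, so $\mathcal C$ is continuous on $[0,1]^E$.

**Definition 1.** A *linear model* of dimension $K$ consists of a $K\times K$ matrix $A$, a row vector $\mathbf u$ and a column vector $\mathbf w$. Their entries are real polynomials in $\varepsilon$, and those of $A$ have degree at most one in each $\varepsilon_e$. The model is *exact on* $O\subseteq[0,1]^E$ if

$$\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbf uA^t\mathbf w=\mathcal C(\varepsilon)\qquad\text{for all }\varepsilon\in O.$$

Let $K(G)$ be the least dimension of a model that is exact on some nonempty open set.

Any finite-state machine driven by the link outcomes of each epoch gives a linear model. This includes the chain of [1] and all its lumpings. The definition also allows models whose coordinates have no relation to buffer contents. For that reason, counting reachable or distinguishable states gives no lower bound on $K(G)$. We use a property of the function $\mathcal C$ instead.

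**Lemma 2.** *If a model of dimension $K$ is exact on $O$, then $Q\,\mathcal C=P$ on $O$ for some polynomials $P$ and $Q\not\equiv0$, where $Q$ has degree at most $K$ in each variable.*

*Proof.* Put $D=\det(I-\zeta A)$ and $H=(1-\zeta)\,\mathbf u\,\mathrm{adj}(I-\zeta A)\,\mathbf w$. Cesàro convergence implies Abel convergence. Hence, for $\varepsilon\in O$,

$$H/D=(1-\zeta)\sum_{t\ge0}\zeta^t\,\mathbf uA^t\mathbf w\ \longrightarrow\ \mathcal C(\varepsilon)\qquad\text{as }\zeta\uparrow1. \tag{5}$$

Expand $D$ and $H$ in powers of $1-\zeta$. Let $Q(\varepsilon)$ be the first coefficient of $D$ that is not identically zero, and let $P(\varepsilon)$ be the coefficient of the same power in $H$. Then (5) gives $Q\,\mathcal C=P$. The degree bound holds for $D$, and hence for $Q$. ∎

## III. Exact Linear Modeling of Finite-buffer RLNC

We look for a small space of functions of the state that is preserved by every transmission.

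**Definition 2.** A *chain* is a family of subsets of $[n]$ that is totally ordered by inclusion. A *chain function* is a real function of $r\in\mathcal P$ that depends only on the values of $r$ on one fixed chain. Let $\mathcal F$ be the linear span of all chain functions.

After an update, the values of $r$ on one chain depend on old values on several chains. The following identity restores the chain structure. It is a form of the inclusion–exclusion over chains used in [6].

**Lemma 3.** *If $h:2^{[n]}\to\mathbb R$ is submodular, then*

$$\mathbf 1[h(W)\ge0\text{ for all }W]=\sum_{c}(-1)^{|c|}\prod_{W\in c}\mathbf 1[h(W)<0], \tag{6}$$

*where $c$ ranges over all chains, including the empty chain.*

*Proof.* The right side is the signed count of chains in $\mathcal D=\{W:h(W)<0\}$. It equals one if $\mathcal D$ is empty.

Otherwise, let $W^*\in\mathcal D$ minimize $h$. Then

$$h(W\cup W^*)\le h(W)+h(W^*)-h(W\cap W^*)\le h(W),$$

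so $\mathcal D$ is closed under union with $W^*$.

If some member of $\mathcal D$ does not contain $W^*$, choose a maximal such member $W$. Every member strictly above $W$ contains $W\cup W^*$. Adding or removing $W\cup W^*$ therefore pairs the chains through $W$ with opposite signs. We may delete $W$ without changing the signed count or the closure property.

After repeated deletions, every member contains $W^*$. Adding or removing $W^*$ then pairs all remaining chains, so the count is zero. ∎

Let $\Psi_e(r)=r^+-r^+(\emptyset)$ be the state after a success on $e$.

**Lemma 4.** *If $\varphi\in\mathcal F$, then $\varphi\circ\Psi_e\in\mathcal F$.*

*Proof.* We may assume that $\varphi$ depends on one maximal chain $\emptyset=U_0\subset\dots\subset U_n=[n]$. Then $\varphi(\Psi_e(r))$ is a function of the bounded integers $r^+(U_0),\dots,r^+(U_n)$. It is therefore a linear combination of indicators

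$$\mathbf 1[r^+(U_l)\ge a_l\text{ for all }l]$$

with integer thresholds $a_l$. By (4), such an indicator equals $\mathbf 1[r(W)+g(W)\ge0\text{ for all }W]$, where

$$g(W)=\min_l\{\kappa_e(W,U_l)-a_l\}.$$

The function $g$ does not depend on $r$. To see that it is submodular, let $l\le l'$ attain the minima for $W$ and $W'$, respectively. Since $U_l\subseteq U_{l'}$,

$$\kappa_e(W,U_l)+\kappa_e(W',U_{l'})\ge\kappa_e(W\cap W',U_l)+\kappa_e(W\cup W',U_{l'}).$$

Subtracting $a_l+a_{l'}$ gives $g(W)+g(W')\ge g(W\cap W')+g(W\cup W')$.

Now apply Lemma 3 to $h=r+g$. Every term on the right of (6) is a chain function of $r$. ∎

**Lemma 5.** *The space $\mathcal F$ is spanned by $N$ explicit indicator functions, with $N$ as in (1).*

*Proof.* Let $\pi$ be an ordering of the relays, and let $x\in\prod_v\{0,\dots,m_v\}$. Let $\varphi_{\pi,x}(r)$ indicate that, when the relays are added in the order $\pi$, each relay $v$ increases $r$ by $x_v$. These functions span $\mathcal F$.

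A *descent* of $\pi$ is a pair of consecutive entries $u,v$ with $u>v$. Let $\pi'$ be obtained by swapping such a pair. With the other increments fixed, we have

$$\sum_{x_u+x_v=c}\varphi_{\pi,x}=\sum_{x_u+x_v=c}\varphi_{\pi',x}\qquad\text{for every }c, \tag{7}$$

because both sides prescribe the same values on the same shorter chain.

On the left, the term with least $x_u$ is the only one with $x_u=0$ or $x_v=m_v$. Solve (7) for this term. Every other term has either fewer inversions, or the same ordering and a lexicographically larger sequence of increments. Repeated substitution therefore terminates. Hence $\mathcal F$ is spanned by the $\varphi_{\pi,x}$ with $x_u\ne0$ and $x_v\ne m_v$ at every descent $u,v$.

Their number is $\sum_\pi\prod_v(m_v+\sigma_v(\pi))$, where $\sigma_v$ is one minus the number of descents involving $v$. Put $0$ before $\pi$ and $n+1$ after it. Then $\sigma_v$ is $1$ if $v$ is the middle of a consecutive increasing triple, $-1$ if it is the middle of a decreasing one, and $0$ otherwise.

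The coefficient of $\prod_{v\in S}m_v$ is $\sum_\pi\prod_{v\notin S}\sigma_v(\pi)$. Fix $v\notin S$. Nonzero terms arise by inserting $v$ into an ordering of the other relays, at a step that crosses the value $v$. Such an insertion changes no other $\sigma_w$. Upward crossings outnumber downward crossings by one, so deleting $v$ leaves the sum unchanged. After all $v\notin S$ are deleted, the sum is $|S|!$.

Finally, $N\le\big(\prod_v m_v\big)\sum_{j=0}^n n!/j!<3\,n!\prod_v m_v$. ∎

For unit buffers, $N$ agrees with the number of independent matroid valuations in [6, Theorem 1.5(c)], summed over all ranks.

**Theorem 1.** *Every network has a linear model of dimension $N$ that is exact on $[0,1]^E$. The model also gives, at every epoch, the joint distribution of the occupancies of any nested family of sets. For rational erasure probabilities, the exact throughput can be computed in time polynomial in $N$ and the input length.*

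*Proof.* Let $\Phi(r)$ be the column vector of the $N$ functions in Lemma 5. By Lemma 4, there are constant matrices $A_e$ with $\Phi(\Psi_e(r))=A_e\Phi(r)$.

A success on $e$ delivers $r^+(\emptyset)$ packets. This equals $\min\{1,r(\{i\})\}$ if $e=(i,d)$ for a relay $i$, and is constant otherwise. It can therefore be written as $\mathbf u_e\Phi(r)$.

For the link order $e_1,\dots,e_{|E|}$, put $B_l=\varepsilon_{e_l}I+(1-\varepsilon_{e_l})A_{e_l}$ and

$$A=B_{|E|}\cdots B_1,\qquad \mathbf u=\sum_l(1-\varepsilon_{e_l})\,\mathbf u_{e_l}B_{l-1}\cdots B_1,\qquad \mathbf w=\Phi(0).$$

By independence, the mean of $\Phi(r)$ after $t$ epochs is $A^t\mathbf w$. This determines the mean of every chain function. The expected number of deliveries in the next epoch is $\mathbf uA^t\mathbf w$. Each $\varepsilon_e$ occurs in only one factor of $A$, as required.

For the running time, note that $N\ge\max\{2^n,n!\}$. There are thus polynomially many chains and pairs $(\pi,x)$. Each $\varphi_{\pi,x}\circ\Psi_e$ is a signed sum of at most $2^{n+2}$ threshold indicators. Identity (6), followed by Gaussian elimination on (7), gives $A_e$ in polynomial time. The limit (5) is then read from two univariate polynomials of degree at most $N$, computed by determinants. ∎

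The matrices $A_e$ may have negative entries, so this model need not be a Markov chain.

## IV. Limits of State Size Reduction

By Theorem 1 and Lemma 2, $\mathcal C$ is a rational function. Write it in lowest terms, and let $\Delta(G)$ be the largest degree of its denominator in one variable. Rational functions that agree on an open set are equal, so

$$\Delta(G)\le K(G)\le N. \tag{8}$$

**Definition 3.** Let $n\ge2$, and let the buffer sizes be arbitrary. The network $G^*$ has its relays divided into sets $L$ and $R$ of sizes $p=\lfloor n/2\rfloor$ and $p'=\lceil n/2\rceil$. Every relay has a link from $s$ and a link to $d$. Every pair in $L\times R$ is a *cross link*. In each epoch, the links are used in the order

$$R\to d,\qquad L\to R,\qquad L\to d,\qquad s\to R,\qquad s\to L.$$

Each relay thus transmits before it receives, as in [3].

We analyze $G^*$ as $n$ independent queues whose losses the cross links can partly recover. For $a\in L$, call $(s,a)$ its *arrival link* and $(a,d)$ its *service link*. For $b\in R$, call $(b,d)$ its arrival link and $(s,b)$ its service link. The queue at $b$ can be thought of as counting empty slots.

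Shift the epoch boundaries so that the links $s\to L$ come first, and call the shifted epochs *rounds*. This affects only boundedly many link uses at the ends of the time horizon. Each round consists of arrivals, then cross links, then services.

Give each relay $v$ a *load* in $\{0,\dots,m_v\}$, initially zero, that ignores the cross links.

- A successful service decreases a positive load by one.
- A successful arrival increases the load by one, unless the load is $m_v$. In that case it is an *overflow*.
- A *busy period* is a maximal interval of positive load.
- In a busy period with an overflow, the relay is *exposed* from the first arrival to the last overflow. It is exposed in a round if it is exposed when that round's cross links are used.
- A *cycle* starts with all loads zero and ends with the first round after which all loads are again zero.

Let $\alpha_v$ be the erasure probability of the service link of $v$. Let $\beta_v$ be the success probability of its arrival link.

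**Lemma 6.** *For $\alpha,\beta\in(0,1)^n$, the throughput of $G^*$ is $(\Lambda+\Gamma)/\Xi$. Here $\Lambda$ and $\Xi>0$ are rational functions of $\alpha,\beta$ alone, and $\Gamma$ is the mean of a nonnegative function of the link outcomes in one cycle, called its gain. The gain has the following properties.*

1. *It is at most the number of overflows.*
2. *Given the arrivals and services, it depends only on those cross-link uses for which both ends are exposed.*
3. *Suppose that every relay overflows exactly once and all relays are exposed in the same rounds. Then the gain is the maximum size of a matching among the cross links that succeed at least once in those rounds.*

*Proof.* See Appendix A.

For $Z\in\{0,1\}^{L\times R}$, let $\nu(Z)$ be the maximum size of a matching among the links with $Z_e=0$. Write its multilinear expansion as

$$\nu(Z)=\sum_{F\subseteq L\times R}c_F\prod_{e\in F}Z_e.$$

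Fix $a_1\in L$ and $b_1\in R$. Let $\mathcal T$ be the set of cross links meeting $a_1$ or $b_1$. These $n-1$ links form a spanning tree on the relays.

The next lemma adapts Beniamini and Nisan's computation for "strictly totally ordered" graphs [7, Theorem 2].

**Lemma 7.** *At least $((p-1)!)^2$ sets $F\supseteq\mathcal T$ have $c_F\ne0$.*

*Proof.* Label the relays $a_1,\dots,a_p$ and $b_1,\dots,b_{p'}$. Put

$$F_i=\{a_1,\dots,a_i\}\times\{b_1,\dots,b_{p'+1-i}\},\qquad F=\bigcup_{i=1}^pF_i\supseteq\mathcal T.$$

To compute $c_F$, we may set $Z_e=0$ outside $F$. Then $a_i$ is adjacent to the last $i-1$ relays of $R$, so $\nu\ge p-1$.

A subset of $L$ with largest index $i$ has at most $i$ elements and at least $i-1$ neighbors. It violates Hall's condition exactly when it is $\{a_1,\dots,a_i\}$ and $Z=1$ throughout $F_i$. Thus, on these Boolean inputs,

$$\nu=p-1+\prod_{i=1}^p\Big(1-\prod_{e\in F_i}Z_e\Big).$$

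The link $(a_i,b_{p'+1-i})$ belongs only to $F_i$. After reducing by $Z_e^2=Z_e$, we therefore get $c_F=(-1)^p$.

The relays $a_2,\dots,a_p$ have distinct degrees in $F$, and so do the last $p-1$ relays of $R$. Permuting these two groups gives $((p-1)!)^2$ different sets. ∎

We now isolate the cycles described in Lemma 6(3). Assign weight $n-1$ to every $\alpha_v$ and $\beta_v$. Assign weight $-n$ to $\varepsilon_e$ for $e\in\mathcal T$, and weight zero to the other cross-link variables. The weight of a monomial is the sum of the weights of its factors.

Let $\Sigma_v$ be the $m_v\times m_v$ matrix with ones just below the diagonal and zeros elsewhere. Define

$$M_v=(\alpha_vI+\Sigma_v)(I+\beta_v\Sigma_v^{\mathsf T}),\qquad j^*=(n-1)\sum_v(m_v+1),\qquad \varepsilon_F=\prod_{e\in F}\varepsilon_e.$$

**Lemma 8.** *For small $\alpha,\beta$, the function $\Gamma$ is an absolutely convergent power series in $\alpha$, $\beta$ and the cross-link erasure probabilities. It has no monomial of negative weight. Its component of weight $j^*$ is*

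$$\Gamma_{j^*}=(\text{a polynomial})+\sum_{\ell\ge1}\Big(\prod_v\alpha_v\beta_v^2\,(M_v^{\ell-1})_{1,m_v}\Big)\sum_{F\supseteq\mathcal T}c_F\,\varepsilon_F^{\,\ell}. \tag{9}$$

*Proof.* See Appendix B.

In (9), relay $v$ contributes $m_v$ exponentials in $\ell$, and the matching contributes one for each $F$ with $c_F\neq0$. These counts multiply.

**Theorem 2.** *For every $n\ge2$ and all buffer sizes,*

$$K(G^*)\ge\Delta(G^*)\ge\big((\lfloor n/2\rfloor-1)!\big)^2\prod_v m_v.$$

*Proof.* Put $z=\varepsilon_{(a_1,b_1)}$. By Lemma 6, $Q\Gamma=P$ for polynomials $P$ and $Q\not\equiv0$ with $\deg_zQ\le\Delta(G^*)$. By Lemma 8, this is also an identity of formal power series.

Let $Q_*$ be the nonzero component of $Q$ of least weight, and let $\Gamma_j$ be the component of $\Gamma$ of weight $j$. Comparing weights shows that $Q_*\Gamma_j$ is a polynomial plus a polynomial combination of $\Gamma_0,\dots,\Gamma_{j-1}$. By induction,

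$$Q_*^{\,j^*+1}\,\Gamma_{j^*}\ \text{ is a polynomial.} \tag{10}$$

The $\ell$-th term of (9) is $z^\ell$ times a polynomial in the other variables. We may therefore give those variables arbitrary positive values in (10), even values greater than one.

For positive $\alpha_v,\beta_v$, the matrix $M_v$ is tridiagonal with positive entries next to the diagonal. It therefore has $m_v$ distinct real eigenvalues $\lambda_{v,i}$. They are nonzero because $\det M_v=\alpha_v^{m_v}$. The cofactor formula gives

$$\sum_{\ell\ge0}(M_v^\ell)_{1,m_v}\,\zeta^\ell=\frac{(\alpha_v\beta_v\zeta)^{m_v-1}}{\det(I-\zeta M_v)}.$$

This fraction is proper, and no factor cancels. Hence $(M_v^{\ell-1})_{1,m_v}=\sum_i\gamma_{v,i}\lambda_{v,i}^{\ell}$ for $\ell\ge1$, with every $\gamma_{v,i}\ne0$.

It follows that the coefficient of $z^\ell$ in the series in (9) is a linear combination, with nonzero coefficients, of the $\ell$-th powers of the numbers

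$$\varepsilon_{F\setminus\{(a_1,b_1)\}}\prod_v\lambda_{v,i_v},\qquad F\supseteq\mathcal T,\quad c_F\ne0,\quad 1\le i_v\le m_v. \tag{11}$$

We can make all these numbers distinct. First give the cross-link variables other than $z$ distinct prime values, and put every $\alpha_v=1$. As $\beta_v\downarrow0$, the eigenvalues of $M_v$ remain distinct and tend to one. Choose $\beta_1,\beta_2,\dots$ in turn, each small enough that the products already formed stay separated.

Distinctness persists in a neighborhood of this point. Choose a point in that neighborhood at which $Q_*$ is not the zero polynomial in $z$. There, $\Gamma_{j^*}$ is a rational function of $z$ with a pole at the reciprocal of each number in (11). By (10), every such pole is a root of $Q_*$. Lemma 7 now gives

$$\Delta(G^*)\ge\deg_zQ_*\ge((p-1)!)^2\prod_vm_v.$$

The remaining inequality is (8). ∎

**Corollary 1.** *For $n\ge2$, the maximum over networks with buffer sizes $m_1,\dots,m_n$ satisfies*

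$$\frac{n!}{n^32^n}\prod_vm_v\ \le\ \max_G\Delta(G)\ \le\ \max_GK(G)\ <\ 3\,n!\prod_vm_v.$$

*If all buffers have size $m$, the $n$-th root of either maximum is $\Theta(nm)$, with absolute constants.*

*Proof.* Use Theorem 2, (8) and $n!\le2^np!\,p'!\le2^nn^3((p-1)!)^2$. ∎

The networks singled out for state reduction in [1, Section IV] are *layered*: every link moves one hop closer to $d$. Large models remain necessary in this class.

**Corollary 2.** *For all $n\ge2$ and $m\ge1$, some layered network with two layers of $n$ relays each, all of buffer size $m$, has $K(G)\ge((\lfloor n/2\rfloor-1)!)^2m^n$.*

*Proof.* In $G^*$, subdivide $(a,d)$ by a new relay $a'$ for each $a\in L$. Subdivide $(s,b)$ by a new relay $b'$ for each $b\in R$. The result is layered. Use $(a,a')$ and $(b',b)$ at the times of the links they replace. Use $(a',d)$ first in the epoch and $(s,b')$ last.

If the links $(a',d)$ and $(s,b')$ are lossless, then $a'$ can be emptied and $b'$ can be supplied in every epoch. By Lemma 1, the throughput is then that of $G^*$.

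Write the throughput of the new network as $P/Q$ in lowest terms. By continuity, $Q\,\mathcal C=P$ on the closed cube. Setting one variable to zero cannot annihilate $Q$, since that variable would then divide both $P$ and $Q$. Set the erasure probabilities of the links $(a',d)$ and $(s,b')$ to zero one at a time, reducing the fraction after each step. The degrees of the denominator never increase, so $\Delta(G)\ge\Delta(G^*)$. ∎

## V. Numerical Comparison

Network 1 of [1] has four relays, so $N=1+4m+12m^2+24m^3+24m^4$. Table I compares this with the figures reported there.

**Table I.** Model size for Network 1 of [1].

| Buffer size | Bound in [1] | States visited in [1] | Dimension $N$ |
|---|---|---|---|
| 1 | 32,768 | 44 | 65 |
| 2 | 14,348,907 | 600 | 633 |
| 3 | 1,073,741,824 | 4,358 | 2,713 |

The value $N$ applies to every four-relay topology. It exceeds the number of states visited in this example for $m\le2$, and is smaller at $m=3$.

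## VI. Conclusion and Future Work

In the large-field model, the distributions of occupancies along nested sets evolve linearly. This gives an exact model of dimension less than $3\,n!\prod_v m_v$. In the worst case, this dimension is optimal within a factor $3n^32^n$, for every choice of buffer sizes.

Closing that factor remains open, as does determining $K(G)$ for a given topology. Our lower bound concerns exact dependence on separately varying erasure probabilities. It does not rule out smaller approximate models, or smaller models when all links share one erasure probability.

## Appendix A: Proof of Lemma 6

In the time-expanded graph, the copies of a relay form a *line*. Reverse all storage arcs on the lines of $R$. Along the line of $b$, any cut is crossed alternately in the two directions. The reversal therefore changes the capacity of the cut by at most $m_b$ on that line, and does not affect the throughput.

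A line of $R$ is now the mirror image of a line of $L$: one is obtained from the other by reversing arcs and exchanging $s$ and $d$.

Take a time horizon consisting of complete cycles. The loads define a *baseline flow*. Each storage arc carries the current load, each arrival or service that changes a load carries one unit, and the cross arcs carry nothing. The maximum flow equals the baseline value plus the maximum flow in the residual graph.

Consider a simple residual path from $s$ to $d$.

- It can enter a line of $L$ only at an overflow. The next storage arc is saturated, and the path can move backward in time only through positive loads. It therefore stays in the exposed part of that busy period.
- It can go directly from that line to $d$ only through an unused successful service. Such a service occurs at load zero, outside the exposed part.
- By mirror symmetry, only exposed vertices on a line of $R$ can reach $d$, and no residual arc from $s$ enters such a vertex.
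- There are no residual arcs from a line of $R$ to another line.

The path thus uses an overflow in $L$, one cross arc with both ends exposed, and an overflow in $R$. In particular, it stays inside one cycle. Define the gain of a cycle to be the maximum residual flow inside it. Gains add over cycles, and properties 1 and 2 follow.

Under the hypothesis of property 3, each relay has exactly one overflow arc, of capacity one. An integral residual flow therefore gives a matching. Conversely, every matching of the stated kind can be routed, because the loads are positive throughout the exposed parts.

Cycles are independent and identically distributed. Their lengths have exponential tails, since the zero state of the finite load chain is reachable from every state. Let $\Xi$ be the mean cycle length and $\Lambda$ the mean baseline flow per cycle. Both are obtained from finite linear systems involving only $\alpha,\beta$, so both are rational. The renewal–reward theorem gives $\mathcal C=(\Lambda+\Gamma)/\Xi$. ∎

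## Appendix B: Proof of Lemma 8

**The expansion.** A *pattern* lists the outcomes of all arrival and service links in one cycle. Call a successful arrival or an erased service a *fault*. The probability of a pattern has a factor $\beta_v$ or $\alpha_v$ for each fault, and a factor $1-\beta_v$ or $1-\alpha_v$ for each other outcome.

A pattern with $k$ faults has at most $k+1$ rounds. Indeed, every round except the last ends with a positive load at some relay. In that round, the relay's service was either erased or removed a unit brought by an arrival. This assigns distinct faults to those rounds.

Fix a pattern, and let $U_t$ be the set of relays exposed in round $t$. Let $Z_{e,t}$ indicate an erasure on cross link $e$ in round $t$. By Lemma 6(2), the gain is a multilinear polynomial in those $Z_{e,t}$ for which both ends of $e$ lie in $U_t$. Its conditional mean is obtained by replacing each $Z_{e,t}$ by $\varepsilon_e$.

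Multiply this mean by the probability of the pattern and expand. A pattern with $k$ faults involves at most $|E|(k+1)$ link uses and has gain at most $k$. The absolute coefficients from all such patterns therefore sum to at most $c^{k+1}$, where $c$ depends only on $n$. Each resulting monomial has degree at least $k$ in $\alpha,\beta$. The series thus converges absolutely for small $\alpha,\beta$ and $|\varepsilon_e|\le1$.

**Counting faults.** Consider a busy period of $v$ with $o\ge1$ overflows and $\ell$ exposed rounds. Suppose that $y$ services succeed in those rounds. From the start of the busy period to its last overflow, there are $\ell-y$ erased services, $m_v+y$ accepted arrivals and $o$ overflows. This makes exactly $\ell+m_v+o$ faults. Hence

$$k=\sum_t|U_t|+k', \tag{12}$$

where $k'$ is the sum of $m_v+o$ over all busy periods with an overflow, plus the number of faults not counted above.

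**Weights.** Take a term of the expansion. Let $j_t$ be the number of variables $Z_{e,t}$ with $e\in\mathcal T$ that it uses. By (12), its weight is at least

$$(n-1)k'+\sum_tw_t,\qquad w_t=(n-1)|U_t|-nj_t. \tag{13}$$

Equality holds exactly when the constant $1$ is chosen from every factor $1-\alpha_v$ and $1-\beta_v$.

If $U_t$ is empty, then $w_t=0$. Otherwise $j_t\le|U_t|-1$, because $\mathcal T$ is a tree, and so

$$w_t\ge n-|U_t|\ge0. \tag{14}$$

No term therefore has negative weight. For the terms of weight $j^*$, there are two cases.

**Case 1: no round has $U_t=[n]$.** By (13) and (14), at most $j^*$ rounds have $U_t\ne\emptyset$, and $k'\le j^*$. By (12), $k$ is bounded. Only finitely many patterns occur, so these terms form a polynomial.

**Case 2: some round has $U_t=[n]$.** Every relay overflows, so $k'\ge\sum_v(m_v+1)$. The weight equals $j^*$ exactly when all of the following hold:

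- Each relay overflows once, and has no fault before that busy period or after that overflow.
- Every $U_t$ is either empty or $[n]$.
- The term uses every link of $\mathcal T$ in every exposed round.
- The constant $1$ is chosen from every factor $1-\alpha_v$ and $1-\beta_v$.

All relays are then exposed in the same $\ell\ge1$ rounds. These are the first rounds of the cycle, since an earlier round without faults would have ended it. After the overflows, the loads drain in a unique way.

Relay $v$ begins with an arrival, which contributes $\beta_v$. It then moves from load $1$ to load $m_v$ in $\ell-1$ steps, without reaching zero or overflowing. Each step is a service, with matrix $\alpha_vI+\Sigma_v$, followed by an arrival, with matrix $I+\beta_v\Sigma_v^{\mathsf T}$. It finishes with an erased service and an overflow, which contribute $\alpha_v\beta_v$. Its trajectories therefore sum to

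$$\alpha_v\beta_v^2\,(M_v^{\ell-1})_{1,m_v},$$

and the trajectories of different relays can be chosen independently.

By Lemma 6(3), the gain is $\nu(Z)$ with $Z_e=\prod_{t\le\ell}Z_{e,t}$. The terms that use all of $\mathcal T$ have mean $\sum_{F\supseteq\mathcal T}c_F\varepsilon_F^{\,\ell}$. Multiplying these expressions and summing over $\ell$ gives (9). ∎
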